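\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\com}{\mathrm{com}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\allowdisplaybreaks

\title{Structure-Blind Recovery with an Arbitrary Family of Linear Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $x\in\C^n$ is observed in Gaussian noise, and all that is known is that some matrix in a given linear space $\F$ is a good linear estimator of it. Efficient adaptation to such an oracle is well understood when $\F$ consists of convolutions or is diagonal in an orthonormal basis. We treat every linear space $\F$. The cost of not knowing the oracle is governed by the dimension of the orbit $\F x$, however large $\F$ itself may be. A single polynomial-time estimator is minimax within a factor $O(\rho\sqrt{\ln n})$, for all $\rho$ at once, on the generally nonconvex set of signals reproduced by matrices of $\F$ with Frobenius norm below $\rho$, and on its neighbourhoods. When the matrices commute, whether or not they are normal, we prove an oracle inequality valid for all signals and find the worst-case price of adaptation: it is the operator norm of the oracle plus $\sqrt{\ln n}$.
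\end{abstract}

\section{Introduction}
A vector $x\in\C^n$, $n\ge2$, is to be estimated from the observation
\begin{equation}\label{eq:model}
y=x+\xi ,
\end{equation}
where $\xi$ is a centered circular complex Gaussian vector with known covariance $\Gamma=\E\xi\xi^*\succ0$. The main case is white noise, $\Gamma=\sigma^2I$. A matrix $\Phi$ defines the \emph{linear estimator} $\Phi y$, whose risk $R(\Phi)$ at $x$ is given by
\[
R^2(\Phi)=\E\|x-\Phi y\|^2=\|x-\Phi x\|^2+\Tr(\Phi\Gamma\Phi^*).
\]

When $x$ lies in a known convex set, there is a general theory. For wide classes of such sets, an algorithm turns a description of the set into a nearly minimax estimator, often a linear one~\cite{donoho94,jn18,neykov}. No special geometry has to be identified first.

\emph{Structure-blind recovery}, in the terminology of Ostrovsky, Harchaoui, Juditsky and Nemirovski~\cite{ohjn}, starts from different information. One is told only that a family $\F$ of linear estimators contains an \emph{oracle}, that is, a member with small risk at $x$. Here the theory has so far been specific to the family. For convolutions, an oracle of risk $\sigma\rho$ can be mimicked by convex optimization~\cite{jn09,hjno15}. The least-squares estimator of~\cite{ohjn,hjno18} has error of order $\sigma(\rho^2+\rho\sqrt{\ln n})$ when the signal is, in addition, close enough to a shift-invariant subspace of small dimension. Ostrovskii~\cite{ostr24} reached the minimax rate on the union of these subspaces up to logarithms. For matrices diagonal in an orthonormal basis, thresholding comes within a factor $O(\sqrt{\ln n})$ of the oracle~\cite{dj94}. All these methods rest on an orthonormal basis, known in advance, in which a suitable oracle has small $\ell_1$-norm.

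Methods that need no such basis pay for the size of the family. Aggregating $M$ linear estimators adds a term of order $\sigma^2\ln M$ to the squared risk~\cite{lb06,ds12,bellec}. For a net in a $d$-dimensional ball of matrices this is at least of order $\sigma^2d$, which says nothing once $d\ge n$. The selection rules of~\cite{gl13} exploit commutativity, but involve a search over the family and a uniform bound on its stochastic errors. The results of~\cite{kneip} require the family to be ordered.

This paper gives a general theory for the blind problem. The family is an arbitrary nonzero linear space $\F\subset\C^{n\times n}$, presented by a basis; any set of matrices can be replaced by its span. The results are as follows.
\begin{itemize}
\item For every $\F$, a polynomial-time estimator mimics the oracle at a price controlled by $\ln n$ and by the dimension of the \emph{orbit} $\F x=\{\Phi x:\Phi\in\F\}$ (Theorem~\ref{th:gen}).
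\item For every $\F$, the same dimension bounds the minimax risk from below. Hence the estimator is minimax within $O(\rho\sqrt{\ln n})$ on the set of signals that have an unbiased oracle of risk below $\sigma\rho$, and on the neighbourhoods of this set (Theorem~\ref{th:minimax}).
\item If the matrices of $\F$ commute, no condition on the signal is needed. Every $\Phi\in\F$ is mimicked within the factor $O(\|\Phi\|+\sqrt{\ln n})$, even if $\F$ has no basis of eigenvectors (Theorem~\ref{th:com} and Corollary~\ref{cor:com}).
\item Both terms of this factor are necessary, for all estimators (Theorem~\ref{th:lower}).
\end{itemize}
To our knowledge, no guarantee of this kind was available for general linear families, or for general commuting ones.

\paragraph{Norms}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $A^*$ for the Hermitian adjoint. Dimensions are complex, and $d=\dim\F\le n^2$.

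\paragraph{Risks}
For a possibly randomized estimator $\wh x$ and a set $\X\subset\C^n$, put
\[
\Risk(\wh x|x)=\big(\E\|\wh x-x\|^2\big)^{1/2},\qquad
\Risk^*(\X)=\inf_{\wh x}\sup_{x\in\X}\Risk(\wh x|x).
\]
Throughout, $L=7\ln n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Oracle inequality for arbitrary families}\label{sec:gen}
Our estimators repeat one convex step, which improves a pilot estimate $z\in\C^n$. The step uses a vector $u\in\C^n$ on which the matrices are tried, an observation $v$ of $x$ with noise covariance $\Omega\succ0$, and parameters $a>0$, $b\ge1$, $\varepsilon>0$. Put $\lambda=32L/\varepsilon^2$ and give $\F$ the Hilbert norm
\begin{equation}\label{eq:normF}
\|\Phi\|_\F^2=a\|\Phi u\|^2+b\lambda\|\Omega^{1/2}\Phi\|_F^2 .
\end{equation}
Let $E_1,\dots,E_d$ be an orthonormal basis for this norm. For $\Phi\in\F$ and $w\in\C^n$ define
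\begin{align}
q(w)&=\sum_{i=1}^d\|\Omega^{1/2}E_iw\|^2,\label{eq:q}\\
\pen_z(\Phi,w)&=a\|\Phi u-z\|^2+b\lambda\|\Omega^{1/2}\Phi\|_F^2+\|w-z\|^2+\lambda q(w).\label{eq:pen}
\end{align}
The \emph{basic step} returns $z^+=\int\Phi w\,d\wh\mu$, where
\begin{equation}\label{eq:step}
\wh\mu\in\Argmin_\mu\Big\{\Big\|v-\int\Phi w\,d\mu\Big\|^2+\varepsilon\int\pen_z(\Phi,w)\,d\mu\Big\}
\end{equation}
and $\mu$ runs over probability measures on $\F\times\C^n$ with finite second moments. Only moments of order at most two enter, so \eqref{eq:step} is a semidefinite program of polynomial size; see Section~\ref{sec:impl}.

Thus we fit both a matrix and the vector it acts on. The term $q(w)$ charges this vector for the size of its orbit. It replaces the Fourier $\ell_1$-norm of~\cite{ohjn}, and is computed from $\F$ and the data.

\paragraph{General recovery}
In the rest of this section $\Gamma=\sigma^2I$. Let $J=\lceil\log_2n\rceil$. Using auxiliary noise (Appendix~\ref{sec:prelim}), split $y$ into independent observations $v_0,\dots,v_{J+1}$ of $x$, with noise variances $\sigma_j^2=2^{j+1}\sigma^2$ for $j\le J$ and $\sigma^2_{J+1}=\sigma^2_J$. The estimator $\wh x_\gen$ is built in three stages.
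\begin{enumerate}
\item For each pair $\rho,r\in\{1,2,4,\dots,2^J\}$, start from $z_J=v_{J+1}$. For $j=J,\dots,1$, let $z_{j-1}$ be the output of the basic step with
\[
u=z=z_j,\quad v=v_j,\quad\Omega=\sigma_j^2I,\quad a=\rho^{-2},\quad b=r,\quad\varepsilon=1/240 .
\]
\item Among $v_1$ and the $(J+1)^2$ resulting vectors $z_0$, select one closest to $v_0$.
\item Project it onto the ball
\begin{equation}\label{eq:ball}
\mathcal B=\big\{z:\ \|z-y\|\le(1+\sqrt{2L})\sqrt{\Tr\Gamma}\big\}.
\end{equation}
\end{enumerate}
The construction uses only $y$, $\sigma$ and $\F$.

\paragraph{Orbits as hidden structure}
Assumption A of~\cite{ohjn} places the signal near an unknown shift-invariant subspace of dimension $s$. Its counterpart for a general family is that $x$ is near a vector $x^o$ with a small orbit. For example, let $\F$ consist of the matrices that apply one causal filter on the right half of the observation window and one anticausal filter on the left half. Then $\dim\F x^o\le2s$ for every $x^o$ in such a subspace. Likewise, let $\F$ be any space of polynomials in given matrices $A_1,\dots,A_k$, commuting or not. Then $\dim\F x^o\le s$ whenever $x^o$ lies in a common invariant subspace of dimension $s$.

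The following oracle inequality is proved in Appendix~\ref{sec:proofs}.
\begin{theorem}\label{th:gen}
For every linear space $\F$, all $x,x^o\in\C^n$ and every $\Phi\in\F$,
\[
\Risk(\wh x_\gen|x)\le C\Big[\|x-x^o\|+\|x^o-\Phi x^o\|+\sigma(1+\|\Phi\|_F)\sqrt{(1+\dim\F x^o)\ln n}\Big].
\]
\end{theorem}
In particular, the choice $x^o=x$ gives
\begin{equation}\label{eq:price-gen}
\Risk(\wh x_\gen|x)\le C\sqrt{(1+\dim\F x)\ln n}\;\Big[\sigma+\min_{\Phi\in\F}R(\Phi)\Big].
\end{equation}

\paragraph{The price of adaptation}
A bound on the orbit might look like an extra assumption. In fact, for every family, large orbits rule out accurate recovery by any method. For $\rho>0$ and $\varkappa\ge0$ define
\begin{gather*}
\X_\rho=\{x:\ \Phi x=x\text{ for some }\Phi\in\F\text{ with }\|\Phi\|_F<\rho\},\qquad
r_\rho=\max_{x\in\X_\rho}\dim\F x,\\
\X_{\rho,\varkappa}=\{x:\ \|x-x^o\|\le\sigma\varkappa\text{ for some }x^o\in\X_\rho\}.
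\end{gather*}
The set $\X_\rho$ consists of the signals that have an unbiased oracle of risk below $\sigma\rho$. It is a union of subspaces, possibly uncountably many, and is specified only through $\F$.

\begin{theorem}\label{th:minimax}
For every linear space $\F$, every $\rho$ such that $\X_\rho\ne\{0\}$, and every $0\le\varkappa\le\sqrt n$,
\begin{equation}\label{eq:minimax}
c\sigma\big(\varkappa+\sqrt{r_\rho}\big)\le\Risk^*(\X_{\rho,\varkappa})\le\sup_{x\in\X_{\rho,\varkappa}}\Risk(\wh x_\gen|x)\le C\sigma\big(\varkappa+\rho\sqrt{r_\rho\ln n}\big).
\end{equation}
Consequently, $\wh x_\gen$ is minimax on each of these sets within the factor $C\rho\sqrt{\ln n}$.
\end{theorem}

So for oracles of bounded norm the problem is settled up to $\sqrt{\ln n}$, family by family: the minimax risk on $\X_\rho$ is $\sigma\sqrt{r_\rho}$, and it is attained in polynomial time. Neither $\rho$ nor $\sqrt{\ln n}$ can be deleted from the last expression in \eqref{eq:minimax}. If $\F$ is spanned by one orthogonal projector of rank $k$ and $\rho^2=k+1$, then $r_\rho=1$ and $\Risk^*(\X_\rho)=\sigma\sqrt k$. If $\F$ is the space of diagonal matrices and $\rho^2=2$, then $r_\rho=1$ and $\Risk^*(\X_\rho)\ge c\sigma\sqrt{\ln n}$.

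\section{Oracle inequality for commuting families}\label{sec:com}
Commutativity controls the term $q$ automatically and leads to a sharp price. We now allow any covariance $\Gamma\succ0$.

Fix $0<\gamma\le1/2$, draw an independent copy $\xi'$ of the noise, and use the basic step with
\[
u=y+\sqrt\gamma\,\xi',\quad v=y-\xi'/\sqrt\gamma,\quad\Omega=(1+1/\gamma)\Gamma,\quad a=b=1,\quad\varepsilon=\gamma/12 .
\]
Starting from $z=y$, apply the map $z\mapsto z^+$ a total of $J=\lceil\log_2n\rceil$ times, with the same $u$ and $v$. The estimator $\wh x_\com$ is the projection of the result onto the ball \eqref{eq:ball}.

\begin{theorem}\label{th:com}
Let $\F$ be any linear space, let $\Phi\in\F$, and let $\Psi$ be any matrix that commutes with all elements of $\F$. Then for every $x\in\C^n$,
\begin{align*}
\Risk^2(\wh x_\com|x)\le{}&(1+4\gamma)R^2(\Phi\Psi)+\frac{3\gamma}2\big[R^2(\Phi)+R^2(\Psi)\big]\\
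&+\frac{C\ln n}{\gamma^2}\big[\|\Gamma^{1/2}\Phi\|_F^2+\|\Gamma^{1/2}\Psi\|_F^2\big]+\frac{C\Tr\Gamma}n .
\end{align*}
\end{theorem}
The estimator depends on neither $\Phi$ nor $\Psi$. If the elements of $\F$ commute with each other, one may take $\Psi=\Phi$. The leading term is then the risk of the oracle applied twice, as with the autoconvolved filters of~\cite{jn09,ohjn}. In the rest of this section $\Gamma=\sigma^2I$ and $\gamma=1/2$. From $x-\Phi^2x=(I+\Phi)(x-\Phi x)$ and $\|\Phi^2\|_F\le\|\Phi\|\|\Phi\|_F$ we get $R(\Phi^2)\le(1+\|\Phi\|)R(\Phi)$. Together with $\sigma\|\Phi\|_F\le R(\Phi)$, this yields the following.

\begin{corollary}\label{cor:com}
If the elements of $\F$ commute, then for every $x\in\C^n$,
\[
\Risk(\wh x_\com|x)\le C\inf_{\Phi\in\F}\Big[\big(\|\Phi\|+\sqrt{\ln n}\big)R(\Phi)+\sigma\Big].
\]
\end{corollary}

Commuting \emph{normal} matrices share an orthonormal eigenbasis, and for them the corollary follows from~\cite{dj94}. For oracles of bounded operator norm, the price $\sqrt{\ln n}$ of that classical case therefore persists with no orthogonality at all. The operator norm is the only new cost, and it is unavoidable. Let
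\[
\mathcal S_{\rho,\kappa}(\F)=\{x:\ R(\Phi)\le\sigma\rho\text{ and }\|\Phi\|\le\kappa\text{ for some }\Phi\in\F\}.
\]
\begin{theorem}\label{th:lower}
Let $1\le\kappa\le\rho\le n^{1/3}$ and $\kappa\rho\le\sqrt n$. Then, with the supremum over all commuting linear spaces,
\[
c\sigma\rho\big(\kappa+\sqrt{\ln n}\big)\le\sup_{\F}\Risk^*\big(\mathcal S_{\rho,\kappa}(\F)\big)\le C\sigma\rho\big(\kappa+\sqrt{\ln n}\big).
\]
The lower bound is attained by the polynomials in a single diagonalizable matrix.
\end{theorem}
An oracle of risk $\sigma\rho$ always has $\|\Phi\|\le\rho$. Hence the order $\sigma(\rho^2+\rho\sqrt{\ln n})$, obtained in~\cite{ohjn} for convolutions under a subspace assumption, holds for every commuting family and every signal. At this level of generality it is exact for $1\le\rho\le n^{1/4}$.

A coordinate of $x$, or any linear form $g^*x$, can be recovered with one more convex program. Given $\nu>0$, let
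\[
\wh\Phi\in\Argmin\big\{\|\wh x_\com-Eu\|:\ E\in\F,\ \|E^*g\|\le\nu\big\}.
\]
\begin{theorem}\label{th:point}
Let the elements of $\F$ commute. For every $x$ and every $\Phi\in\F$ with $\|\Phi^*g\|\le\nu$,
\[
\big(\E|g^*\wh\Phi\,\wh x_\com-g^*x|^2\big)^{1/2}\le|g^*(\Phi x-x)|+C\nu\Big[\big(\|\Phi\|+\sqrt{\ln n}\big)R(\Phi)+\sigma\Big].
\]
\end{theorem}
Here $\sigma\nu$ bounds the stochastic error of the oracle at $g$, so the pointwise price is $O(\rho(\kappa+\sqrt{\ln n}))$.

\section{Discussion}\label{sec:disc}
\paragraph{Filters on directed graphs}
A graph filter is a polynomial $p(A)$ in an adjacency or transition matrix $A$~\cite{sm13}. On a directed graph, $A$ may be defective or have an arbitrarily ill-conditioned eigenbasis, so there is no stable Fourier transform in which to threshold. Corollary~\ref{cor:com} applies to $\F=\{p(A)\}$ for every $A$ and all degrees, with an absolute constant.

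\paragraph{Families that do not commute}
The freedom to choose $\Psi$ outside $\F$ is useful. Suppose an $m_1\times m_2$ matrix $X$ is observed in Gaussian noise $\Xi$ with an arbitrary known nondegenerate covariance, and put $n=m_1m_2$. Let $X_k$ be a rank-$k$ truncation of its singular value decomposition, and let $P,Q$ project on the retained left and right singular vectors. Take for $\F$ all left multiplications, for $\Phi$ left multiplication by $P$, and for $\Psi$ right multiplication by $Q$. Both are Hermitian, and $\Phi$, $\Psi$, $\Phi\Psi$ all map $X$ to $X_k$. Theorem~\ref{th:com} gives
\[
\E\|\wh X-X\|_F^2\le C\Big[\|X-X_k\|_F^2+\big(\E\|P\Xi\|_F^2+\E\|\Xi Q\|_F^2\big)\ln n+n^{-1}\E\|\Xi\|_F^2\Big].
\]
Apart from the average variance of one entry, only the noise in the singular subspaces of the signal matters. Finer asymptotic results exist for separable covariances~\cite{leeb,zm24}; here the covariance needs no structure.

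Some hypothesis is needed in Corollary~\ref{cor:com}. Let $\F$ be all lower triangular matrices, that is, all causal time-varying filters. For $x\in\{\pm\sigma\}^n$, put $\Phi_{ij}=x_ix_j/(i\sigma^2)$ for $j\le i$. Then $\Phi x=x$, $R^2(\Phi)\le\sigma^2(1+\ln n)$, and $\|\Phi\|\le2$ by Hardy's inequality. Yet the minimax risk on this cube is of order $\sigma\sqrt n$.

\paragraph{What remains open}
We do not know whether the factor $\rho$ in Theorem~\ref{th:minimax} is the best possible for efficient estimators. Some growth with $\rho$ is likely. For any linearly independent dictionary, the set of $k$-sparse combinations is a set $\X_\rho$ (Appendix~\ref{sec:misc}). A polylogarithmic factor free of $\rho$ would thus give nearly optimal polynomial-time sparse regression for all such designs, and sparse regression with ill-conditioned designs is conjectured to be hard; see~\cite{kkmr}.

A more modest goal is to replace the product in \eqref{eq:price-gen} by a sum. This can be done when $\F$ contains $I$ and is closed under products and adjoints, as are the estimators equivariant under a group of unitary matrices. The orthogonal projector $\Psi$ on $\F x$ then commutes with $\F$ and fixes $x$. Hence $R(\Phi\Psi)\le R(\Phi)$, and in white noise Theorem~\ref{th:com} gives
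\[
\Risk(\wh x_\com|x)\le C\sqrt{\ln n}\,\big[R(\Phi)+\sigma\sqrt{1+\dim\F x}\big].
\]

Finally, convolutions on a finite window do not commute exactly. They are covered by Theorem~\ref{th:gen}, but on shift-invariant subspaces the specialized bound of~\cite{ostr24} has a better dependence on the dimension.

\section{Details of algorithm implementation}\label{sec:impl}
\paragraph{Solving the basic step}
The function $\pen_z$ is a positive definite quadratic. Let $(\widetilde\Phi,\widetilde w)$ be its minimizer, and choose real affine coordinates $\theta\in\mathbb R^{2(d+n)}$ in which $\pen_z=\min\pen_z+\|\theta\|^2$. The entries of $\Phi w$ are polynomials of degree at most two in $\theta$. So both integrals in \eqref{eq:step} are linear functions of
\[
M=\int[1;\theta][1;\theta]^T\,d\mu .
\]
The possible values of $M$ are exactly the positive semidefinite matrices with upper left entry $1$, since each of them is realized by a Gaussian measure. Comparison with the point mass at $(\widetilde\Phi,\widetilde w)$ allows us to add the constraint $\Tr M\le1+\|v-\widetilde\Phi\widetilde w\|^2/\varepsilon$. Thus \eqref{eq:step} minimizes a convex quadratic over a compact spectrahedron. The minimum is attained, and $z^+$ is unique by strict convexity of the squared norm.

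\paragraph{Accuracy and cost}
An error $\delta$ in the objective adds $\delta$ to the right-hand side of \eqref{eq:onestep} below. Accuracy $\delta=\Tr\Gamma/n$ therefore preserves all the theorems. The ellipsoid method reaches it in a number of arithmetic operations polynomial in $n$ and in the logarithm of the magnitude of the data relative to $\delta$. The estimator $\wh x_\gen$ uses $O(\ln^3n)$ such programs and $\wh x_\com$ uses $O(\ln n)$. The constants were chosen to keep the proofs short and are not tuned for practice.

\section{Conclusion}
Structure-blind recovery does not require a Fourier transform. For any linear family of estimators, the orbits of the signals determine, within a factor $O(\rho\sqrt{\ln n})$, how well one can do, and semidefinite programming achieves that accuracy. For commuting families, the worst-case price of not knowing the oracle is its operator norm plus $\sqrt{\ln n}$.

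\newpage
\appendix

\section{Preliminaries}\label{sec:prelim}
\paragraph{Splitting the observation}
We use the randomization device of~\cite{nem00}. If $\xi'$ is an independent copy of $\xi$ and $\gamma>0$, then $y+\sqrt\gamma\,\xi'$ and $y-\xi'/\sqrt\gamma$ have mean $x$ and covariances $(1+\gamma)\Gamma$ and $(1+1/\gamma)\Gamma$. Their noises are jointly circular Gaussian and uncorrelated, hence independent. Doing this $J+1$ times with $\gamma=1$, each time to one of the two newest vectors, produces $v_0,\dots,v_{J+1}$.

\paragraph{Deviation bounds}
\begin{itemize}
\item If $G$ is a centered Gaussian vector in a real Euclidean space and $V=\E\|G\|^2$, Gaussian concentration~\cite[Theorem 5.6]{blm} gives
\begin{equation}\label{eq:norm}
\Prob\big\{\|G\|>\sqrt V(1+\sqrt{2t})\big\}\le e^{-t},\qquad t>0.
\end{equation}
\item Let $Z=\sum_kg_kB_k$, where the $B_k$ are fixed complex $d\times n$ matrices and the $g_k$ are independent real standard Gaussians. If $\|\E ZZ^*\|\le V$ and $\|\E Z^*Z\|\le V$, then by~\cite[Theorem 1.5]{tropp},
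\begin{equation}\label{eq:tropp}
\Prob\{\|Z\|\ge t\}\le(d+n)e^{-t^2/(2V)},\qquad t>0.
\end{equation}
\end{itemize}

\paragraph{Lower bounds in white noise}
\begin{itemize}
\item For orthonormal $f_1,\dots,f_k$, any $x_0$ and $0\le t\le\sigma$,
\begin{equation}\label{eq:cube}
\Risk^*\Big(\Big\{x_0+t\sum_{i=1}^k\omega_if_i:\ \omega\in\{\pm1\}^k\Big\}\Big)\ge ct\sqrt k .
\end{equation}
Indeed, under the uniform prior the coordinates are independent. Any guess of $\omega_i$ is wrong with probability at least $p=\Prob\{\mathcal N(0,1)>\sqrt2\}$, so each coordinate contributes at least $pt^2$ to the squared Bayes risk.
\item For $1\le s\le n$, the set of vectors with at most $s$ nonzero entries has minimax risk at least $c\sigma\sqrt{s\ln(en/s)}$~\cite{bm01}.
\end{itemize}

\paragraph{From probability to risk}
The final projection serves only to control a rare event.
\begin{lemma}\label{lem:clip}
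Let $B\ge0$ be a random variable, and suppose that $\|\widetilde x-x\|^2\le B$ with probability at least $1-n^{-3}$. Then the projection $\wh x$ of $\widetilde x$ onto the ball \eqref{eq:ball} satisfies $\E\|\wh x-x\|^2\le\E B+C\Tr\Gamma/n$.
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, $x\in\mathcal B$ with probability at least $1-n^{-7}$, and in that case the projection does not increase the error. So $\|\wh x-x\|^2\le B$ outside an event of probability at most $2n^{-3}$. Always $\|\wh x-x\|\le(1+\sqrt{2L})\sqrt{\Tr\Gamma}+\|\xi\|$, whence $\E\|\wh x-x\|^4\le C(L\Tr\Gamma)^2$. By Cauchy--Schwarz, the exceptional event contributes at most $CLn^{-3/2}\Tr\Gamma\le C\Tr\Gamma/n$.
\end{proof}

\section{Proofs for Sections~\ref{sec:gen} and \ref{sec:com}}\label{sec:proofs}
\subsection{Proof idea}
Let $\eta$ be the noise in $v$. Fitting $v$ by $\Phi u$ is a linear regression, and the cross term $\eta^*\Phi u$ feels the dimension of the regression space. With the fit $\Phi w$, the cross term $\eta^*\Phi w$ is a Gaussian bilinear form. By \eqref{eq:tropp}, its norm depends on the dimensions only logarithmically, once two variances are controlled. With $\Phi$ fixed, the variance is at most $\|\Omega^{1/2}\Phi\|_F^2$. With $w$ fixed, it is $q(w)$. These are the two terms multiplied by $\lambda$ in the penalty.

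The other two terms centre the penalty at the pilot, so that the size of $x$ never enters and each step contracts the error. It remains to exhibit a vector $w$ near $x$ with small $q(w)$. In Theorem~\ref{th:gen} it is $x^o$, and in Theorem~\ref{th:com} it is $\Psi u$.

Several ingredients have precedents. Passing to a product of two oracles is the central device of~\cite{jn09,ohjn}. Comparing two commuting estimators through their product appears in~\cite{jn09,gl13}. The convexification \eqref{eq:step} is a shifted form of the factorized description of the nuclear norm~\cite{srj}, and averaging a quadratic penalty over a mixture recalls $Q$-aggregation~\cite{drz,bellec}.

\subsection{Analysis of the basic step}
\begin{theorem}\label{th:step}
Fix $x,u,w^o\in\C^n$, $\Phi^o\in\F$, and parameters $a>0$, $b\ge1$, $\varepsilon>0$. Let $v=x+\eta$, where $\eta$ is centered Gaussian with covariance $\Omega$. With probability at least $1-n^{-4}$, simultaneously for all $z\in\C^n$,
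\begin{equation}\label{eq:onestep}
\|z^+-x\|^2\le\|x-\Phi^ow^o\|^2+3\varepsilon\,\pen_z(\Phi^o,w^o).
\end{equation}
\end{theorem}

\paragraph{$1^o$.} We first bound the bilinear form. Put $\|w\|_q^2=\|w\|^2+\lambda q(w)$, and let the columns of $F=[f_1,\dots,f_n]$ be an orthonormal basis for this norm. Since $\|w\|\le\|w\|_q$, we have $\|F\|\le1$. Consider the $d\times n$ Gaussian matrix $Z_{ij}=\eta^*E_if_j$. If $\Phi=\sum_ih_iE_i$ and $w=\sum_jk_jf_j$, then $\eta^*\Phi w=h^TZk$. Therefore
\begin{align*}
\|\E ZZ^*\|&=\max_{\|\Phi\|_\F=1}\sum_j\E|\eta^*\Phi f_j|^2=\max_{\|\Phi\|_\F=1}\|\Omega^{1/2}\Phi F\|_F^2\le\frac1{b\lambda}\le\frac1\lambda,\\
\|\E Z^*Z\|&=\max_{\|w\|_q=1}\sum_i\E|\eta^*E_iw|^2=\max_{\|w\|_q=1}q(w)\le\frac1\lambda .
\end{align*}
Apply \eqref{eq:tropp} with $t=\varepsilon/4$, so that $\lambda t^2/2=L$. Outside an event of probability at most $(d+n)e^{-L}$,
\begin{equation}\label{eq:bilinear}
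|\eta^*\Phi w|\le\frac\varepsilon4\|\Phi\|_\F\|w\|_q\qquad\text{for all }\Phi\in\F,\ w\in\C^n .
\end{equation}

\paragraph{$2^o$.} For the linear terms, let
\[
N^2=\|(\Phi^o)^*\eta\|^2+\sum_i|\eta^*E_iw^o|^2,\qquad V=\E N^2=\|\Omega^{1/2}\Phi^o\|_F^2+q(w^o).
\]
By \eqref{eq:norm} and $L\ge1$, we have $N^2\le6LV$ outside an event of probability at most $e^{-L}$. In that case, for every $z$,
\begin{equation}\label{eq:linear}
4N^2/\varepsilon\le24LV/\varepsilon\le\varepsilon\lambda V\le\varepsilon\,\pen_z(\Phi^o,w^o).
\end{equation}
Neither exceptional event depends on $z$. Their total probability is at most $(n^2+n+1)n^{-7}\le n^{-4}$. From now on we work outside them.

\paragraph{$3^o$.} Take any $(\Phi,w)$ and put $\Delta=\Phi-\Phi^o$, $\delta=w-w^o$ and $D^2=\|\Delta\|_\F^2+\|\delta\|_q^2$. The penalty \eqref{eq:pen} is the squared Euclidean norm of an affine function of $(\Phi,w)$, and $D$ is the distance between the values of that function at the two pairs. Hence
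\begin{equation}\label{eq:D}
D^2\le2\,\pen_z(\Phi,w)+2\,\pen_z(\Phi^o,w^o).
\end{equation}
Write $\Phi w-\Phi^ow^o=\Delta\delta+\Phi^o\delta+\Delta w^o$. By \eqref{eq:bilinear}, $2|\eta^*\Delta\delta|\le\varepsilon D^2/4$. Expanding $\Delta$ in the basis $E_i$ and using Cauchy--Schwarz gives $|\eta^*(\Phi^o\delta+\Delta w^o)|\le ND$. With \eqref{eq:linear} and \eqref{eq:D}, we obtain
\begin{equation}\label{eq:cross}
2\Re\,\eta^*(\Phi w-\Phi^ow^o)\le\frac\varepsilon4D^2+2ND\le\frac\varepsilon2D^2+\frac{4N^2}\varepsilon\le\varepsilon\,\pen_z(\Phi,w)+2\varepsilon\,\pen_z(\Phi^o,w^o).
\end{equation}

\paragraph{$4^o$.} Compare $\wh\mu$ in \eqref{eq:step} with the point mass at $(\Phi^o,w^o)$, and substitute $v=x+\eta$:
\[
\|z^+-x\|^2\le\|x-\Phi^ow^o\|^2+2\Re\,\eta^*(z^+-\Phi^ow^o)+\varepsilon\,\pen_z(\Phi^o,w^o)-\varepsilon\int\pen_z\,d\wh\mu .
\]
Integrating \eqref{eq:cross} against $\wh\mu$ bounds the second term. The integrals of the penalty cancel, and \eqref{eq:onestep} follows. \qed

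\subsection{Proof of Theorem~\ref{th:gen}}
Put $\beta=\|x-x^o\|+\|x^o-\Phi x^o\|$, and suppose first that $\|\Phi\|_F\le n$. Let $\rho$ and $r$ be the smallest elements of $\{1,2,\dots,2^J\}$ with $\rho\ge\|\Phi\|_F$ and $r\ge\dim\F x^o$. Then $\rho\le2(1+\|\Phi\|_F)$ and $r\le2(1+\dim\F x^o)$. We follow the sequence $z_J,\dots,z_0$ built for this pair.

\paragraph{$1^o$.} Fix $1\le j\le J$ and condition on $v_{j+1},\dots,v_{J+1}$. This fixes $z=u=z_j$ and leaves the law of $v_j$ unchanged. Let $t=\|z-x^o\|$. The norm \eqref{eq:normF} is now
\[
\|E\|_\F^2=\rho^{-2}\|Ez\|^2+r\lambda\sigma_j^2\|E\|_F^2 .
\]
The linear map $T:E\mapsto Ex^o$ from $(\F,\|\cdot\|_\F)$ to $\C^n$ has rank at most $r$. By Cauchy--Schwarz,
\[
\|Ex^o\|\le\|Ez\|+t\|E\|_F\le\Big(\rho^2+\frac{t^2}{r\lambda\sigma_j^2}\Big)^{1/2}\|E\|_\F .
\]
Since $q(x^o)=\sigma_j^2\|T\|_F^2\le\sigma_j^2r\|T\|^2$, this gives
\begin{equation}\label{eq:orbit}
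\lambda q(x^o)\le\lambda\sigma_j^2\rho^2r+t^2 .
\end{equation}

\paragraph{$2^o$.} Next, $\|\Phi z-z\|\le\|\Phi-I\|\,t+\beta\le2\rho t+\beta$. So the first term of $\pen_z(\Phi,x^o)$ is at most $8t^2+2\beta^2$. The second is at most $\lambda\sigma_j^2\rho^2r$, and the third equals $t^2$. Adding \eqref{eq:orbit} and using $t^2\le2\|z-x\|^2+2\beta^2$, we get
\[
\pen_z(\Phi,x^o)\le10t^2+2\beta^2+2\lambda\sigma_j^2\rho^2r\le20\|z-x\|^2+22\beta^2+2\lambda\sigma_j^2\rho^2r .
\]
Apply Theorem~\ref{th:step} to the pair $(\Phi,x^o)$. Here $3\varepsilon=1/80$, $\sigma_j^2=2^{j+1}\sigma^2$ and $\|x-\Phi x^o\|\le\beta$. With probability at least $1-n^{-4}$,
\[
\|z_{j-1}-x\|^2\le\tfrac14\|z_j-x\|^2+2\beta^2+\tfrac1{20}2^j\lambda\sigma^2\rho^2r .
\]
As $J\le n$, all $J$ inequalities hold with probability at least $1-n^{-3}$. Multiplying the $j$-th by $4^{1-j}$ and summing gives
\[
\|z_0-x\|^2\le B_0:=4^{-J}\|z_J-x\|^2+3\beta^2+\tfrac15\lambda\sigma^2\rho^2r .
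\]
The first term has expectation $2^{1-J}n\sigma^2\le2\sigma^2$, and $\lambda\le C\ln n$. Thus $\E B_0\le C(\beta^2+\sigma^2\rho^2r\ln n)$.

\paragraph{$3^o$.} We turn to the selection. There are at most $K=(J+1)^2+1$ candidates, and they are jointly independent of $\eta_0=v_0-x$. Let $\tau$ be the maximum of $|\eta_0^*(z'-z_0)|/\|z'-z_0\|$ over candidates $z'\ne z_0$, and zero if there are none. Given the candidates, each squared ratio is exponential with mean $2\sigma^2$. A union bound yields $\E\tau^2\le2\sigma^2(1+\ln K)$. The selected candidate $\widetilde x$ satisfies $\|v_0-\widetilde x\|\le\|v_0-z_0\|$, so
\[
\|\widetilde x-x\|^2-\|z_0-x\|^2\le2\Re\,\eta_0^*(\widetilde x-z_0)\le2\tau\big(\|\widetilde x-x\|+\|z_0-x\|\big).
\]
Hence $\|\widetilde x-x\|\le\|z_0-x\|+2\tau$. Lemma~\ref{lem:clip} with $B=2B_0+8\tau^2$ proves the claim.

If $\|\Phi\|_F>n$, repeat $3^o$ with the candidate $v_1$ in place of $z_0$. This gives $\Risk(\wh x_\gen|x)\le C\sigma\sqrt n$, which implies the claim in that case. \qed

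\subsection{Proof of Theorem~\ref{th:minimax}}
If $\Phi x=x\ne0$, then $\|\Phi\|_F\ge1$ and $\dim\F x\ge1$. So $\rho>1$ and $r_\rho\ge1$, and the upper bound follows from Theorem~\ref{th:gen}. Since $0\in\X_\rho$, the set $\X_{\rho,\varkappa}$ contains the cube $\{\pm\sigma\varkappa/\sqrt n\}^n$, and \eqref{eq:cube} gives the lower bound $c\sigma\varkappa$. It remains to show that $\Risk^*(\X_\rho)\ge c\sigma\sqrt r$, where $r=r_\rho$.

\paragraph{$1^o$.} We show that $\X_\rho$ contains a complex manifold of dimension $r$. We use two standard facts~\cite{mumford}. First, every irreducible component of the zero set of $n$ polynomials on $\C^m$ has dimension at least $m-n$. Second, the smooth points of an irreducible complex variety form a complex manifold of the same dimension, and they are dense in the variety for the Euclidean topology.

Choose $\Phi_0\in\F$ and $x_0$ with $\Phi_0x_0=x_0$, $\|\Phi_0\|_F<\rho$ and $\dim\F x_0=r$. The set
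\[
\mathcal V=\{(\Phi,x)\in\F\times\C^n:\ \Phi x=x\}
\]
is defined by $n$ equations in $d+n$ variables. An irreducible component through $(\Phi_0,x_0)$ therefore has dimension at least $d$. The conditions $\|\Phi\|_F<\rho$ and $\dim\F x\ge r$ are open. Hence they hold on a nonempty complex manifold $\mathcal M\subset\mathcal V$ of dimension at least $d$.

Fix $(\Phi,x)\in\mathcal M$. Every tangent vector $(\Delta,\delta)$ at this point satisfies $\Delta x+(\Phi-I)\delta=0$. Those with $\delta=0$ have $\Delta x=0$, so they form a space of dimension at most $d-\dim\F x\le d-r$. The differential of the projection $(\Phi,x)\mapsto x$ on $\mathcal M$ thus has rank at least $r$. Restrict a local parametrization of $\mathcal M$ to a suitable $r$-dimensional subspace, and change coordinates linearly. This gives a holomorphic map $\psi$ from a neighbourhood of $0\in\C^r$ into $\X_\rho$ whose derivative $U=\psi'(0)$ is an isometry.

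\paragraph{$2^o$.} The set $\X_\rho$ is invariant under multiplication by scalars. For all large $t$ it therefore contains the points $t\psi(\sigma\omega/t)$, $\omega\in\{\pm1\}^r$. Translating them by $-t\psi(0)$ does not change their minimax risk, and the translated points converge to $\sigma U\omega$ as $t\to\infty$. These points eventually lie in a fixed ball, onto which any estimator may be projected. For estimators with values in that ball the losses are bounded and converge uniformly, and the laws of the observations converge in total variation. So the minimax risks converge to that of $\{\sigma U\omega:\omega\in\{\pm1\}^r\}$, which is at least $c\sigma\sqrt r$ by \eqref{eq:cube}. \qed

\subsection{Proof of Theorem~\ref{th:com}}
\paragraph{$1^o$.} Condition on $u$, which is independent of $v$. Since $a=1$, we have $\|Eu\|\le\|E\|_\F$ for all $E\in\F$. In other words, the matrix $T=[E_1u,\dots,E_du]$ has $\|T\|\le1$. As $\Psi$ commutes with each $E_i$,
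\begin{equation}\label{eq:commute}
q(\Psi u)=\sum_i\|\Omega^{1/2}\Psi E_iu\|^2=\|\Omega^{1/2}\Psi T\|_F^2\le\|\Omega^{1/2}\Psi\|_F^2 .
\end{equation}
This is the only use of commutativity in the proof.

\paragraph{$2^o$.} Let $V=\|\Omega^{1/2}\Phi\|_F^2+\|\Omega^{1/2}\Psi\|_F^2$. By \eqref{eq:commute}, for every $z$,
\[
\pen_z(\Phi,\Psi u)\le2\|x-\Phi u\|^2+2\|x-\Psi u\|^2+4\|z-x\|^2+\lambda V .
\]
Apply Theorem~\ref{th:step} to the pair $(\Phi,\Psi u)$, noting that $3\varepsilon=\gamma/4$. With probability at least $1-n^{-4}$, for all $z$,
\[
\|z^+-x\|^2\le B_1+\gamma\|z-x\|^2,\qquad
B_1:=\|x-\Phi\Psi u\|^2+\frac\gamma2\big(\|x-\Phi u\|^2+\|x-\Psi u\|^2\big)+\frac{\gamma\lambda}4V .
\]
Because this holds for all $z$ at once, it applies to pilots that depend on $v$. After $J$ steps from $z=y$, the squared error is at most $B=B_1/(1-\gamma)+\|\xi\|^2/n$, since $\gamma^J\le1/n$.

\paragraph{$3^o$.} For every fixed matrix $A$ we have $\E\|x-Au\|^2\le(1+\gamma)R^2(A)$. Moreover,
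\[
\frac{1+\gamma}{1-\gamma}\le1+4\gamma\le3,\qquad\frac{\gamma\lambda}4=\frac{1152L}\gamma,\qquad\Omega\preceq\frac2\gamma\Gamma .
\]
Taking the expectation of $B$ and applying Lemma~\ref{lem:clip} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
The upper bound follows from Corollary~\ref{cor:com}. For the lower bound, let $e_1,\dots,e_n$ be the standard basis.

\paragraph{$1^o$.} Let $\F$ be the diagonal matrices, which are the polynomials in $\mathrm{diag}(1,\dots,n)$. Put $s=\lfloor\rho^2\rfloor$, so that $\rho^2/2\le s\le n^{2/3}$. An $s$-sparse vector is reproduced by a coordinate projector of norm at most $1$ and risk at most $\sigma\rho$. The bound for sparse vectors in Appendix~\ref{sec:prelim} gives $\Risk^*(\mathcal S_{\rho,\kappa}(\F))\ge c\sigma\rho\sqrt{\ln n}$. This proves the theorem when $\kappa<8$.

\paragraph{$2^o$.} Let $\kappa\ge8$ and $k=\lfloor\kappa^2\rho^2/64\rfloor$, so that $\kappa^2\rho^2/128\le k<n$. Define
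\[
P_i=e_i(e_i+4e_n)^*,\qquad i=1,\dots,k .
\]
Then $P_i^2=P_i$, and $P_iP_j=0$ for $i\ne j$. So $A=\sum_iiP_i$ is diagonalizable and each $P_i$ is a polynomial in $A$. Let $\F$ be the polynomials in $A$. For $\omega\in\{\pm1\}^k$ consider
\[
x=\frac{\sigma\rho}2e_n+\sigma\sum_{i=1}^k\omega_ie_i,\qquad\Phi=\sum_{i=1}^k\frac{\omega_i}{\omega_i+2\rho}\,P_i .
\]
Since $P_ix=\sigma(\omega_i+2\rho)e_i$, we have $x-\Phi x=(\sigma\rho/2)e_n$. The coefficients of $\Phi$ are at most $1/\rho$ in modulus, so
\[
\|\Phi\|^2\le\|\Phi\|_F^2\le17k/\rho^2\le\kappa^2/2,\qquad R^2(\Phi)\le\sigma^2(\rho^2/4+\kappa^2/2)\le\sigma^2\rho^2 .
\]
All these signals lie in $\mathcal S_{\rho,\kappa}(\F)$, and \eqref{eq:cube} gives the lower bound $c\sigma\kappa\rho$. The larger of the bounds in $1^o$ and $2^o$ is at least half their sum. \qed

\subsection{Proof of Theorem~\ref{th:point}}
Write $\wh x=\wh x_\com$. Since $\wh\Phi\Phi=\Phi\wh\Phi$,
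\[
\wh\Phi\wh x-x=\wh\Phi(\wh x-\Phi u)-\Phi(\wh x-\wh\Phi u)+\Phi(\wh x-x)+(\Phi x-x).
\]
Both $\|\wh\Phi^*g\|$ and $\|\Phi^*g\|$ are at most $\nu$. By the choice of $\wh\Phi$,
\[
\|\wh x-\wh\Phi u\|\le\|\wh x-\Phi u\|\le\|\wh x-x\|+\|x-\Phi u\| .
\]
Therefore
\[
|g^*(\wh\Phi\wh x-x)|\le|g^*(\Phi x-x)|+3\nu\|\wh x-x\|+2\nu\|x-\Phi u\| .
\]
It remains to use Corollary~\ref{cor:com} and $\E\|x-\Phi u\|^2\le\frac32R^2(\Phi)$. \qed

\section{Miscellaneous proofs}\label{sec:misc}
\paragraph{Sparse combinations form a set $\X_\rho$}
Let $a_1,\dots,a_p$ be unit vectors forming a basis of $\C^p$, and let $b_1,\dots,b_p$ be the dual basis. Take $t>\sum_i\|b_i\|$ and $\rho=t\sqrt{k+1}$. Let $\F$ consist of the $2p\times2p$ matrices
\[
\Phi_h=\sum_{i=1}^ph_i\,[a_i;0]\,[b_i;te_i]^*,\quad h\in\C^p,\qquad\text{so that}\qquad
\|\Phi_h\|_F^2=\Big\|\sum_ih_ia_ib_i^*\Big\|_F^2+t^2\|h\|^2 .
\]
The equation $\Phi_hx=x$ holds exactly when $x=[\sum_i\beta_ia_i;0]$ and $h_i=1$ on the support of $\beta$. If this support has more than $k$ elements, then $\|\Phi_h\|_F\ge\rho$. If it has at most $k$, its indicator $h$ gives $\|\Phi_h\|_F^2<t^2+t^2k=\rho^2$. Hence $\X_\rho$ is the set of $k$-sparse combinations of the vectors $[a_i;0]$. \qed

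\end{document}
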